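\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}

\title{Scheduling arc shutdowns with a bounded number of jobs per time period: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each arc in a given set $J$ of arcs of a flow network must be shut for one of $T$ time periods, at most $K$ arcs may be shut at once, and the total flow is to be maximized. We give short proofs of the complexity results of Boland, Kalinowski and Kaur for this problem. For $K=2$, dummy jobs turn schedules into perfect matchings of a complete graph. If in addition there is only one transshipment node, an optimal schedule follows from one identity and one exchange step, in place of eleven cases. The same identity yields two of the three hardness results, and the third is bin packing on parallel paths. For series-parallel networks and fixed $T$, a single dynamic program gives a fully polynomial time approximation scheme, with no scaling and no estimate of the optimum.

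\medskip
\noindent{\small AMS Classification: 90C10, 90B10, 68Q25}
\end{abstract}

\section*{Introduction}

Maintenance takes the arcs of a network out of service, and the amount of flow that is lost depends on which outages coincide. Boland \emph{et al.}~\cite{general} studied the resulting scheduling problem, motivated by a coal export chain. The case of unit processing times was analyzed in~\cite{unit}, and Boland, Kalinowski and Kaur~\cite{BKK} added a limit on the number of simultaneous jobs. Abed \emph{et al.}~\cite{abed} later considered a related model whose objective is connectivity. The purpose of the present paper is to simplify the proofs in~\cite{BKK}, which are the only proofs of those results known to us.

An instance of Maximum Flow Arc Shutdown Scheduling (\textsc{MFASS}) consists of a network $N=(V,A,s,t,u)$, a nonempty set $J\subseteq A$ of \emph{jobs}, and positive integers $T$ and $K$ with $|J|\leqslant KT$. The network has $m$ arcs, possibly parallel, with nonnegative integer capacities $u_a$. For $S\subseteq A$ let $F(S)$ be the maximum value of an $s$-$t$ flow when the arcs in $S$ are shut. A \emph{schedule} is an ordered partition $(S_1,\ldots,S_T)$ of $J$ into possibly empty sets of size at most $K$, and the task is to maximize its \emph{throughput}
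\[F(S_1)+\cdots+F(S_T).\]
We write $u(S)=\sum_{a\in S}u_a$, and similarly for other weights. Run-times count arithmetic operations, including integer division.

As in~\cite{BKK}, the upper index of an instance class $\mathcal C$ specifies $K$, and the lower indices have the following meanings.
\begin{itemize}
\item $\mathcal C_{\text{sp}}$: the network is series-parallel.
\item $\mathcal C_{\text{bal}}$: incoming and outgoing capacity agree at every transshipment node, that is, at every node other than $s$ and $t$.
\item $\mathcal C_{\text{uc}}$: every capacity is $1$.
\item $\mathcal C_{\text{aa}}$: $J=A$.
\end{itemize}
The main result of~\cite{BKK} is the classification in Table~\ref{tab:results}. It is accompanied there by an explicit optimal schedule for $K=2$ and one transshipment node, and by a fully polynomial time approximation scheme (FPTAS) for series-parallel networks with fixed $T$. We prove all of these statements without using any result from~\cite{BKK}. Here, as there, the bound $O(|J|^3)$ does not include the $O(|J|^2)$ maximum flow computations that supply the values $F(S)$ for $S\subseteq J$, $|S|\leqslant2$.

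\begin{table}[htb]
\renewcommand{\arraystretch}{1.2}
\centering
\begin{tabular}{@{}ll@{}}\toprule
Instance class & Complexity\\ \midrule
$\mathcal C^2$ & $O(|J|^3)$, given the flow values (Proposition~\ref{prop:matching})\\
$\mathcal C^3_{\text{sp}}\cap\mathcal C^3_{\text{bal}}\cap\mathcal C^3_{\text{aa}}$ & strongly NP-complete (Proposition~\ref{prop:three})\\
$\mathcal C^{|J|-1}_{\text{sp}}\cap\mathcal C^{|J|-1}_{\text{bal}}\cap\mathcal C^{|J|-1}_{\text{aa}}$ & NP-complete (Proposition~\ref{prop:two})\\
$\mathcal C_{\text{uc}}$ & NP-complete (Proposition~\ref{prop:unit})\\ \bottomrule
\end{tabular}
\caption{The classification of Boland, Kalinowski and Kaur.}\label{tab:results}
\end{table}

The proofs differ from the original ones as follows.
\begin{itemize}
\item The use of matchings for $K=2$ is due to~\cite{BKK}, where the graph has two vertices per job and two further vertex sets that control the number of periods. Filling every period with dummy jobs removes this construction and its analysis.
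\item The single node schedule is proved optimal in~\cite{BKK} by an inequality in six variables and eleven cases. After giving signs to the capacities, we need only one exchange step. That step is the classical one for Monge matrices (see~\cite{monge}).
\item For the first two hardness results we keep the instances of~\cite{BKK} and only shorten the verification. For unit capacities we use their parallel paths but omit the bottleneck placed behind the paths. This removes a counting argument and proves hardness for a smaller class.
\item The FPTAS in~\cite{BKK} combines an exact dynamic program, a second dynamic program that bounds the optimum from below, and an analysis of minimum cuts under scaling. We keep only the first program and thin out its lists.
\end{itemize}
Thinning lists is a standard technique~\cite{IK,woeginger}. Sch\"afer \emph{et al.}~\cite{interdiction} use approximate lists for flow interdiction on series-parallel networks, with a run-time that involves the logarithm of the capacities. To obtain a bound that is independent of the capacities, as in~\cite{BKK}, we use an olympiad problem on subset sums~\cite{usamo}.

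Section~\ref{sec:two} treats $K=2$, Section~\ref{sec:hard} contains the hardness proofs, and Section~\ref{sec:fptas} the approximation schemes.

\section{Two jobs per period}\label{sec:two}

Let $K=2$. Add $2T-|J|$ \emph{dummy jobs}, namely arcs of capacity zero parallel to an existing arc. They affect no flow value, and they exactly fill the free places in any schedule. Up to the order of the periods, a schedule is now a partition of $2T$ jobs into $T$ pairs.

\subsection{Arbitrary networks}

\begin{proposition}\label{prop:matching}
For $K=2$, \textsc{MFASS} is solvable in polynomial time. Given the values $F(S)$ for $S\subseteq J$ with $|S|\leqslant2$, time $O(|J|^3)$ suffices.
\end{proposition}
\begin{proof}
If $T>|J|$, every schedule of the original jobs has at least $T-|J|$ empty periods. Setting that many periods aside, we may assume $T\leqslant|J|$. Now add the dummy jobs and form the complete graph on the $2T$ jobs, with weight $F(\{a,b\})$ on the edge $\{a,b\}$. Its perfect matchings are the schedules, and weight equals throughput. A maximum weight perfect matching in a graph with $n$ vertices can be found in time $O(n^3)$~\cite{gabow}, and here $n\leqslant2|J|$.
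\end{proof}

\subsection{One transshipment node}

Suppose that every arc goes from $s$ to $v$ or from $v$ to $t$. Define the \emph{signed capacity} $w_a$ to be $u_a$ if $a$ leaves $v$, and $-u_a$ if $a$ enters $v$.

\begin{proposition}\label{prop:single}
For $K=2$ and one transshipment node, number the jobs, including the dummy jobs, so that $w_1\geqslant\cdots\geqslant w_{2T}$. Then it is optimal to shut arcs $i$ and $2T+1-i$ in period $i$, for $i=1,\ldots,T$.
\end{proposition}

This is the schedule of~\cite[Proposition~2]{BKK}. Indeed, let $a_1,\ldots,a_r$ and $b_1,\ldots,b_{r'}$ be the original jobs entering and leaving $v$, each listed by non-increasing capacity, with $r\leqslant r'$ as assumed there. The three parts of that schedule arise by pairing the list
\[b_1,\ldots,b_{r'},\ \text{dummy jobs},\ a_r,\ldots,a_1\]
from its two ends. The proof rests on the following identity, which holds for every $K$.

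\begin{lemma}\label{lem:identity}
With one transshipment node, the throughput of $(S_1,\ldots,S_T)$ is
\[\frac{T\,u(A)-u(J)}2-\frac12\sum_{i=1}^T\bigl|w(A)-w(S_i)\bigr|.\]
\end{lemma}
\begin{proof}
If $X$ and $Y$ are the capacities into and out of $v$ in period $i$, then
\[2F(S_i)=2\min\{X,Y\}=X+Y-|Y-X|=u(A)-u(S_i)-|w(A)-w(S_i)|.\]
Sum over $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
By Lemma~\ref{lem:identity} we have to minimize $\sum_i\varphi(w(S_i))$ for the convex function $\varphi(x)=|w(A)-x|$. Suppose that a schedule contains two different pairs $\{1,j\}$ and $\{k,2T\}$, and replace them by $\{1,2T\}$ and $\{j,k\}$. The two new pair sums have the same total as the old ones and lie between them:
\[w_1+w_{2T},\ w_j+w_k\ \in\ [\,w_k+w_{2T},\ w_1+w_j\,].\]
By convexity, $\sum_i\varphi(w(S_i))$ does not increase. So some optimal schedule contains the pair $\{1,2T\}$. Fix this pair and repeat with the remaining jobs.
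\end{proof}

Arcs directly from $s$ to $t$ can be admitted by giving them $w_a=0$, since they add the same amount to the throughput of every schedule. Reducing to $T\leqslant|J|$ as before and sorting, we obtain the following bound.

\begin{corollary}
If $K=2$ and there is one transshipment node, an optimal schedule can be found in time $O(|J|\log|J|)$.
\end{corollary}

\section{Hard instance classes}\label{sec:hard}

A network is \emph{series-parallel} if it is a single arc from source to sink, or if it arises from two series-parallel networks by identifying their sources and their sinks (parallel composition) or the sink of one with the source of the other (series composition).

The decision version of \textsc{MFASS} asks whether a given throughput can be reached. It is in NP, with the nonempty sets of a schedule as certificate. We reduce from three NP-complete problems on positive integers $p_j$, of which the first and third are strongly NP-complete~\cite{GJ}.
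\begin{itemize}
\item \textsc{3-Partition}: split $p_1,\ldots,p_{3n}$, of total $nB$, into $n$ triples of sum $B$.
\item \textsc{Partition}: split $p_1,\ldots,p_n$, of total $2B$, into two parts of sum $B$.
\item \textsc{Bin Packing}: split $p_1,\ldots,p_n$ into $T$ possibly empty parts of sum at most $K$.
\end{itemize}

Any list of integers with sum zero, not all zero, is the list of signed capacities of a balanced series-parallel network with one transshipment node. Take $J=A$ in this network. Since $w(A)=0$, Lemma~\ref{lem:identity} shows that
\begin{equation}\label{eq:zero}
\text{the throughput reaches }\tfrac12(T-1)u(A)\iff w(S_1)=\cdots=w(S_T)=0.
\end{equation}

\begin{proposition}\label{prop:three}
\textsc{MFASS} is strongly NP-complete on $\mathcal C^3_{\mathrm{sp}}\cap\mathcal C^3_{\mathrm{bal}}\cap\mathcal C^3_{\mathrm{aa}}$.
\end{proposition}
\begin{proof}
Given a \textsc{3-Partition} instance, use the signed capacities $3p_j-B$, with $T=n$ and $K=3$. (If they all vanish, the instance is trivial.) The schedules are the partitions into triples, and a triple has signed capacity zero exactly when its numbers $p_j$ add up to $B$. Apply~\eqref{eq:zero}.
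\end{proof}

\begin{proposition}\label{prop:two}
\textsc{MFASS} is NP-complete on $\mathcal C^{|J|-1}_{\mathrm{sp}}\cap\mathcal C^{|J|-1}_{\mathrm{bal}}\cap\mathcal C^{|J|-1}_{\mathrm{aa}}$.
\end{proposition}
\begin{proof}
Given a \textsc{Partition} instance, use the signed capacities $p_1,\ldots,p_n$, $-B$, $-B$, with $T=2$ and $K=n+1$. The schedules are the partitions into two nonempty sets. Both sets have sum zero exactly when each consists of one entry $-B$ and numbers $p_j$ of total $B$. Apply~\eqref{eq:zero}.
\end{proof}

\begin{proposition}\label{prop:unit}
\textsc{MFASS} is NP-complete on $\mathcal C_{\mathrm{uc}}$, and even on $\mathcal C_{\mathrm{uc}}\cap\mathcal C_{\mathrm{sp}}\cap\mathcal C_{\mathrm{bal}}\cap\mathcal C_{\mathrm{aa}}$.
\end{proposition}
\begin{proof}
Given a \textsc{Bin Packing} instance in unary, keep $T$ and $K$, join $s$ to $t$ by $n$ internally disjoint paths with $p_1,\ldots,p_n$ arcs of capacity $1$, and let $J=A$. Each path carries at most $T-1$ units in total, with equality exactly when all its arcs are shut in the same period. Hence throughput $n(T-1)$ can be reached if and only if the numbers $p_j$ fit into $T$ bins of size $K$.
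\end{proof}

\section{Approximation for series-parallel networks}\label{sec:fptas}

Let $N$ be series-parallel and $0<\varepsilon<1$. Excluding trivial cases, assume $m,T\geqslant2$. We may also assume $K\leqslant|J|$. The compositions that build $N$ form a binary tree, the \emph{SP-tree}, which can be computed in linear time~\cite{VTL}. We identify each tree node with its subnetwork $H$, and write $m_H$ for the number of arcs of $H$.

A \emph{partial schedule} $S$ of $H$ is a schedule for the jobs in $H$. It has \emph{counts} $|S_1|,\ldots,|S_T|\leqslant K$ and \emph{flows} $z_1(S),\ldots,z_T(S)$, where $z_i(S)$ is the maximum flow value of $H$ with $S_i$ shut. When partial schedules of the two children of $H$ are united period by period, their counts add. Their flows add in a parallel composition, and the minimum is taken in a series composition. By induction, every $z_i(S)$ is a subset sum of the capacities in $H$.

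Such sums have few essentially different sizes. The key step in the next proof is the standard solution of~\cite{usamo}.

\begin{lemma}\label{lem:cells}
For every positive integer $q$, the subset sums of $n$ nonnegative integers can be divided into at most $nq+1$ cells, such that $y\geqslant(1-1/q)x$ whenever $x$ and $y$ lie in the same cell.
\end{lemma}
\begin{proof}
Let the numbers be $u_1\leqslant\cdots\leqslant u_n$, and put $\sigma_k=u_1+\cdots+u_k$, with $\sigma_0=0$. The sum $0$ gets its own cell. Any other subset sum $x$ satisfies $\sigma_{k-1}<x\leqslant\sigma_k$ for a unique $k$. It must use a term of index at least $k$, so $x\geqslant u_k$, and therefore $2x>\sigma_{k-1}+u_k=\sigma_k$. Put $x$ in the cell labelled $(k,\lceil2qx/\sigma_k\rceil)$. The second entry lies in $\{q+1,\ldots,2q\}$, and any $y$ with the same label satisfies $|x-y|<\sigma_k/(2q)<x/q$.
\end{proof}

Set $q=\lceil m/\varepsilon\rceil$ and $\theta=1-1/q$, and apply the lemma to the capacities in each $H$. The \emph{type} of a partial schedule of $H$ consists of its counts and the cells of $z_1,\ldots,z_{T-1}$. Algorithm~\ref{alg} is the recursion of~\cite{unit,BKK}, except that only one partial schedule of each type is kept. The treatment of $z_T$ is the dominance rule from~\cite{unit}.

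\begin{algorithm}[htb]
\caption{Keeping one partial schedule of each type}\label{alg}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{for} each node $H$ of the SP-tree, children before parents, \textbf{do}\\
\>\textbf{if} $H$ is a single arc \textbf{then} $L_H\leftarrow$ all partial schedules of $H$\\
\>\textbf{else}\\
\>\>let $H_1$ and $H_2$ be the children of $H$\\
\>\>form all unions of a member of $L_{H_1}$ and a member of $L_{H_2}$\\
\>\>discard the unions that have a count larger than $K$\\
\>\>$L_H\leftarrow$ one union of each remaining type, chosen with largest $z_T$\\
\textbf{return} a member of $L_N$ with largest throughput
\end{tabbing}
\end{algorithm}

\begin{lemma}\label{lem:lists}
For every partial schedule $S$ of $H$, some $S'\in L_H$ has the same counts and satisfies $z_i(S')\geqslant\theta^{m_H-1}z_i(S)$ for all $i$.
\end{lemma}
\begin{proof}
For a single arc take $S'=S$. Otherwise, replace the restrictions of $S$ to the two children by the list members given by induction. Their union has the counts of $S$, so it is not discarded. Each child has at most $m_H-1$ arcs, and sum and minimum are monotone and homogeneous, so the flows of the union are at least $\theta^{m_H-2}z_i(S)$. Passing to the member of $L_H$ of the same type loses at most one more factor $\theta$ in each period.
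\end{proof}

\begin{proposition}\label{prop:fptas}
For series-parallel networks and fixed $T\geqslant2$, \textsc{MFASS} has an FPTAS with run-time
\[O\bigl(K^{2T-2}m^{4T-4}\log m/\varepsilon^{2T-2}\bigr).\]
If $K=|J|$, the factor $K^{2T-2}$ can be omitted.
\end{proposition}
\begin{proof}
Since $\theta^{m-1}\geqslant1-m/q\geqslant1-\varepsilon$, the approximation guarantee is Lemma~\ref{lem:lists} applied to an optimal schedule of $N$.

Put $c=(K+1)(q+1)$. The last count is determined by the others, so $H$ has at most $(cm_H)^{T-1}$ types. This also bounds $|L_H|$, including at the leaves, where $|L_H|\leqslant T\leqslant2^{T-1}$. Any two arcs are separated at exactly one tree node, so $\sum m_{H_1}m_{H_2}=\binom m2$, the sum being over the internal nodes. Hence the number of unions formed is at most
\[c^{2T-2}\sum(m_{H_1}m_{H_2})^{T-1}\leqslant(cm)^{2T-2}.\]
We store a union as its counts, its flows and two pointers, in an array indexed by type. Its type is found in time $O(T\log m)$ by binary search among the $\sigma_k$. Sorting the capacities and setting up the arrays at all nodes costs $O(m^2\log m+m(cm)^{T-1})$. The total is therefore
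\begin{equation}\label{eq:time}
O\bigl(T(cm)^{2T-2}\log m\bigr),
\end{equation}
with an absolute constant, and $c=O(Km/\varepsilon)$. If $K=|J|$, no count can exceed $K$. The counts can then be left out of the types and of Lemma~\ref{lem:lists}, and~\eqref{eq:time} holds with $c=q+1$.
\end{proof}

These bounds imply the bounds $O(K^{2T}m^{4T+1}/\varepsilon^{2T})$ and $O(m^{4T-3}/\varepsilon^{2T-2})$ of~\cite[Propositions~7 and~8]{BKK}.

\begin{remark}
Limits $K_1,\ldots,K_T$ that depend on the period, also considered in~\cite{BKK}, need no new argument. Compare the $i$-th count with $K_i$, and take $K=\max_iK_i$ in the first bound of Proposition~\ref{prop:fptas}.
\end{remark}

Finally, the case distinction of~\cite[Corollary~2]{BKK} gives a polynomial time approximation scheme (PTAS) for arbitrary $T$ when there is no job limit. The run-time below is within the bound stated there.

\begin{corollary}
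For series-parallel networks with $K=|J|$ and arbitrary $T$, \textsc{MFASS} has a PTAS with run-time $O\bigl(\varepsilon^{-1}(3/\varepsilon)^{2/\varepsilon-2}\,m^{4/\varepsilon-3}\bigr)$.
\end{corollary}
\begin{proof}
If $T\geqslant1/\varepsilon$, shut all of $J$ in one period. This gives at least $(T-1)F(\varnothing)$, while the optimum is at most $TF(\varnothing)$. Otherwise use~\eqref{eq:time} with $T<1/\varepsilon$, $c=q+1\leqslant3m/\varepsilon$ and $\log m\leqslant m$.
\end{proof}

\end{document}
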